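# Exact minimax state estimation for linear time-varying differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct the optimal linear minimax filter for a Differential-Algebraic Equation (DAE) with time-varying rectangular coefficients, a bounded uncertain input and zero-mean observation noise. Earlier filters for general time-varying DAEs were sub-optimal. The leading matrix $F(t)$ is Lipschitz and may change rank, and the other coefficients are bounded and measurable. We extend the Generalized Kalman Duality (GKD) principle to this class and solve the Dual Control Problem (DCP) by one explicit feedback, valid for all horizons and directions. The filter can be realized by at most $\max_t\operatorname{rank}F(t)$ scalar integrators with resets. For analytic coefficients there are finitely many resets, and local finiteness of the error is characterized by a matrix pencil built from Taylor coefficients. This test remains valid at singular points, where a test by Dirac impulses can fail.

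## 1 Introduction

We study the estimation of $F(T)x(T)$ from noisy observations of a solution of the linear DAE

$$\frac{d(Fx)}{dt}=C(t)x(t)+f(t),\qquad (Fx)(t_0)=x_0. \tag{1}$$

Here $F(t),C(t)\in\mathbb R^{m\times n}$, and $(x_0,f)$ is only known to lie in an ellipsoid. For constant $F$ and continuous $C$, the GKD theorem of [Zhuk, 2010b] states that the minimax error is finite exactly when an adjoint DAE is solvable. It also identifies the error with the value of a control problem for that DAE. The theorem leaves two questions open: how to decide solvability, and how to compute the optimal estimate recursively. That paper and [Zhuk, 2013] obtain sub-optimal filters by Tikhonov regularization. An extension to $F(t)$ of piecewise constant rank is suggested in [Zhuk, 2010b].

Both questions have been answered in discrete time [Zhuk, 2010a] and for constant coefficients [Zhuk and Petreczky, 2017]. The latter work treats deterministic noise, which leads to the same dual cost, and shows that the error is finite exactly under a directional impulse observability condition. Related rank tests for constant coefficients appear in [Jaiswal et al., 2022]. For time-varying DAEs, feedback solutions of linear-quadratic problems have been obtained under constant-rank conditions [Kunkel and Mehrmann, 1997] or assuming that a Riccati DAE is solvable [Kurina and März, 2007]. In singular control, the value matrix is known to be a limit of Riccati solutions [Jacobson and Speyer, 1971; Clements and Anderson, 1978]. It also satisfies a Riccati equation with an additional measure [Zhang et al., 2026]. The singular problem may have no minimizer, however, and these results do not provide a filter gain.

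This paper makes three contributions. First, we prove GKD for Lipschitz $F(t)$ with arbitrary changes of rank, and express the error through one $n\times n$ matrix (Theorem 1). Second, we solve the DCP in feedback form and obtain an exact recursive filter (Theorem 2 and Corollary 3). This is our main result. To our knowledge, it is the first exact filter for continuous time-varying DAEs that needs no regularity, index or rank assumption. Third, for analytic coefficients we characterize local solvability of the adjoint DAE algebraically at every instant (Theorem 4). For observable systems this determines the directions of finite error by a terminating computation.

Several tools are borrowed. The density lemma is the commutator argument of [Friedrichs, 1944], and the Riccati limit is the classical one cited above. To handle changes of rank, we apply the interval decomposition theorem of [Crawley-Boevey, 2015] to the spaces of optimal dual trajectories. In the analytic case we use the standard differentiation of constraints, the Frobenius method, and the theorem on flat solutions of [Kuznetsov, 1972] and [Malgrange, 1974]. We also use the diagonal form of a matrix differential operator, which was applied to time-varying systems in [Ilchmann and Mehrmann, 2005].

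Section 2 states the problem. Subsection 2.1 proves duality, Subsection 2.2 derives the optimality conditions and the filter, and Subsection 2.3 treats analytic coefficients and gives examples. Section 3 concludes. Two technical lemmas are proved in the Appendix.

*Notation*: $\mathbb E$ is the mean, a prime is transposition, and a dot is $d/dt$. $S^+$ is the pseudoinverse and $\operatorname{im}S$ the range of $S$. $\mathbb L_2$ is the space of square-integrable functions, and $\mathbb H_1$ the space of absolutely continuous functions with derivative in $\mathbb L_2$. We put $\min\varnothing=+\infty$.

## 2 Linear minimax estimation for time-varying DAE

Consider (1) on a compact interval $[t_0,t_1]$, with observations

$$y(t)=H(t)x(t)+\eta(t)\in\mathbb R^p. \tag{2}$$

Throughout, $F$ is Lipschitz and $C,H$ are bounded and measurable. For $T\in(t_0,t_1]$, solutions on $[t_0,T]$ are taken in

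$$\mathscr D_T=\{x\in\mathbb L_2:\ Fx\in\mathbb H_1\},$$

and $(Fx)(t)$ is the value of the continuous representative. The pair $(x_0,f)$ is deterministic, $\eta$ is a measurable random process with $\mathbb E\eta(t)=0$, and

$$\langle Q_0x_0,x_0\rangle+\int_{t_0}^T\langle Qf,f\rangle dt\le1,\qquad \mathbb E\int_{t_0}^T\langle R\eta,\eta\rangle dt\le1. \tag{3}$$

The weights $Q_0,Q(t),R(t)$ are symmetric positive definite, and $Q^{\pm1},R^{\pm1}$ are bounded and measurable. The following notions are those of [Zhuk, 2010b].

**Definition 1.** For $\ell\in\mathbb R^m$ and $u\in\mathbb L_2$, put $u(y)=\int_{t_0}^T\langle u,y\rangle dt$ and

$$\sigma(T,\ell,u)=\sup\mathbb E\,[\langle\ell,(Fx)(T)\rangle-u(y)]^2,$$

where the supremum is over all $x,x_0,f,\eta$ satisfying (1)–(3). The *$\ell$-error* is $\hat\sigma(T,\ell)=\inf_u\sigma(T,\ell,u)$. The *minimax observable subspace* is $\mathcal L(T)=\{\ell:\hat\sigma(T,\ell)<\infty\}$. For $\ell\in\mathcal L(T)$, a minimizer $\hat u$ defines an *$\ell$-estimate* $\hat u(y)$.

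### 2.1 Generalized Kalman Duality Principle

Put $k=m+p$ and

$$A=[\,F',\ 0_{n\times p}\,],\qquad B=[\,\dot F'-C',\ H'\,],\qquad M=\operatorname{diag}(Q,R). \tag{4}$$

For $x\in\mathbb H_1$ we then have $A'\dot x+B'x=(\frac{d(Fx)}{dt}-Cx,\ Hx)$.

Consider pairs $\mathbf w=(z_0,w)$ with $z_0\in\mathbb R^m$ and $w=(z,u)\in\mathbb L_2(t_0,T;\mathbb R^k)$. They form a Hilbert space with inner product $(\cdot,\cdot)_T$ and norm

$$\|\mathbf w\|_T^2=\langle Q_0^{-1}z_0,z_0\rangle+\int_{t_0}^T\langle M^{-1}w,w\rangle dt.$$

To each pair we attach the function

$$\zeta(t)=F(t_0)'z_0+\int_{t_0}^tBw\,ds. \tag{5}$$

We call $\mathbf w$ an *adjoint trajectory* if $\zeta=Aw$ a.e. In that case $\zeta=F'z\in\mathbb H_1$, and $w$ solves the adjoint DAE

$$\frac{d(F'z)}{dt}=(\dot F-C)'z+H'u. \tag{6}$$

For $\varepsilon>0$ put $D_\varepsilon=AMA'+\varepsilon I$ and consider the Riccati equation

$$\dot S_\varepsilon=BMB'-(S_\varepsilon-AMB')'D_\varepsilon^{-1}(S_\varepsilon-AMB'),\qquad S_\varepsilon(t_0)=F(t_0)'Q_0F(t_0). \tag{7}$$

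**Theorem 1 (duality).** *Equation (7) has a symmetric solution on $[t_0,t_1]$. As $\varepsilon\downarrow0$, it decreases at every $t$ to a matrix $S(t)\ge0$, and $S$ is differentiable a.e. Let $T\in(t_0,t_1]$, $\ell\in\mathbb R^m$ and $h=F(T)'\ell$. For every $u\in\mathbb L_2$,*

$$\sigma(T,\ell,u)=\min_{z_0,z}\{\|\mathbf w\|_T^2:\ \mathbf w=(z_0,(z,u))\text{ is an adjoint trajectory},\ \zeta(T)=h\}. \tag{8}$$

*Moreover, $\ell\in\mathcal L(T)$ if and only if $h\in\operatorname{im}S(T)$. In that case there is a unique $\ell$-estimate, and*

$$\hat\sigma(T,\ell)=\langle S(T)^+h,h\rangle. \tag{9}$$

**Remark.** Lemma A of the Appendix, applied to $F'$, gives $(F'z)(t)\in\operatorname{im}F(t)'$ for every $t$. Hence every solution of (6) admits a suitable $z_0$. For constant $F$, formula (8) is therefore the GKD theorem of [Zhuk, 2010b].

**Proof.** For a linear map $L$ from a vector space to a Hilbert space and a linear functional $\mu$,

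$$\sup\{\mu(x)^2:\|Lx\|\le1\}=\min\{\|b\|^2:\ \mu(x)=(b,Lx)\text{ for all }x\}. \tag{10}$$

Indeed, if the supremum equals $c^2<\infty$, scaling gives $|\mu(x)|\le c\|Lx\|$. The Riesz theorem on the closure of the range of $L$ then supplies $b$ with $\|b\|\le c$. The reverse inequality is Cauchy–Schwarz. The minimizer is unique by strict convexity.

For $x\in\mathscr D_T$ define the pair

$$\mathbf v[x]=\Bigl(Q_0(Fx)(t_0),\ M\bigl(\tfrac{d(Fx)}{dt}-Cx,\ Hx\bigr)\Bigr).$$

For $x\in\mathbb H_1$ and any pair $\mathbf w$, integration by parts gives

$$(\mathbf w,\mathbf v[x])_T=\langle\zeta(T),x(T)\rangle+\int_{t_0}^T\langle Aw-\zeta,\dot x\rangle dt.$$

Since $x(T)$ and $\dot x$ can be chosen independently, $\mathbf w$ is an adjoint trajectory with $\zeta(T)=h$ if and only if

$$(\mathbf w,\mathbf v[x])_T=\langle h,x(T)\rangle\quad\text{for all }x\in\mathbb H_1. \tag{11}$$

We now prove (8). As $\mathbb E\eta=0$, the mean-squared error equals $\mu(x)^2+\mathbb E(\int\langle u,\eta\rangle dt)^2$, where

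$$\mu(x)=\langle\ell,(Fx)(T)\rangle-\int_{t_0}^T\langle u,Hx\rangle dt.$$

The supremum of the noise term is $\int\langle R^{-1}u,u\rangle dt$. It is attained by a multiple of $R^{-1}u$ with a symmetric random sign. By (10), the supremum of $\mu^2$ is the minimum of $\langle Q_0^{-1}z_0,z_0\rangle+\int\langle Q^{-1}z,z\rangle dt$ subject to

$$(\mathbf w,\mathbf v[x])_T=\langle\ell,(Fx)(T)\rangle\quad\text{for all }x\in\mathscr D_T.$$

By Lemma A it suffices to test this identity on $\mathbb H_1$, where it becomes (11). This proves (8).

Next put $L_\varepsilon=D_\varepsilon^{-1}(S_\varepsilon-AMB')$. As long as $S_\varepsilon$ exists, completing the square gives, for $x\in\mathbb H_1$,

$$\|\mathbf v[x]\|_T^2+\varepsilon\int_{t_0}^T|\dot x|^2dt=\langle S_\varepsilon(T)x(T),x(T)\rangle+\int_{t_0}^T|D_\varepsilon^{1/2}(\dot x-L_\varepsilon x)|^2dt. \tag{12}$$

Thus $\langle S_\varepsilon(T)\xi,\xi\rangle$ is the minimum of the left side subject to $x(T)=\xi$. In particular $S_\varepsilon\ge0$. By (7), $S_\varepsilon(t)-\int_{t_0}^tBMB'ds$ is nonincreasing. So $S_\varepsilon$ is bounded and exists on $[t_0,t_1]$. Interchanging the infima over $\varepsilon$ and $x$ shows that $S_\varepsilon\downarrow S$, where

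$$\langle S(T)\xi,\xi\rangle=\inf\{\|\mathbf v[x]\|_T^2:\ x\in\mathbb H_1,\ x(T)=\xi\}.$$

The function $S(t)-\int_{t_0}^tBMB'ds$ is again nonincreasing, so $S$ is differentiable a.e.

Finally, take any $h\in\mathbb R^n$. By (10) and (11), the least value of $\|\mathbf w\|_T^2$ over adjoint trajectories with $\zeta(T)=h$ is the least $c\ge0$ such that $\langle h,\xi\rangle^2\le c\langle S(T)\xi,\xi\rangle$ for all $\xi$. Therefore

$$\min_{\zeta(T)=h}\|\mathbf w\|_T^2=\begin{cases}\langle S(T)^+h,h\rangle,&h\in\operatorname{im}S(T),\\+\infty,&\text{otherwise,}\end{cases} \tag{13}$$

with a unique minimizer in the first case. Together with (8), this proves the remaining claims. Formulas (11) and (13) also hold at $T=t_0$, with $\mathbb H_1$ replaced by $\mathbb R^n$. ∎

### 2.2 Optimality conditions

An exact filter cannot be obtained by putting $\varepsilon=0$ in (7) and using a pseudoinverse. For example, take $\dot x_1=x_2+f$ and $y=x_1+\eta$. Equation (6) forces $z=0$, so $S(t)=0$ for $t>t_0$. The pseudoinverse equation would require $\dot S=H'RH\ne0$. It overlooks the constraint $\zeta(t)\in\operatorname{im}S(t)$.

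We include this constraint by defining, for a.e. $t$,

$$\begin{gathered}\Pi=I-S^+S,\qquad \Gamma=\begin{bmatrix}A\\ \Pi B\end{bmatrix},\qquad Y=\begin{bmatrix}S-AMB'\\ \Pi(\dot S-BMB')\end{bmatrix},\\ W=MB'+M\Gamma'(\Gamma M\Gamma')^+Y.\end{gathered} \tag{14}$$

Call an adjoint trajectory on $[t_0,T]$ *optimal* if it has the least norm among those with its terminal value $\zeta(T)$. Equivalently, it is orthogonal to all adjoint trajectories with $\zeta(T)=0$. Optimal trajectories form a vector space $\mathcal W(T)$. By (13) and polarization, $\mathbf w\mapsto\zeta(T)$ is an isomorphism of $\mathcal W(T)$ onto $\operatorname{im}S(T)$, and

$$(\mathbf w,\tilde{\mathbf w})_T=\langle S(T)^+\zeta(T),\tilde\zeta(T)\rangle\qquad\text{for }\mathbf w,\tilde{\mathbf w}\in\mathcal W(T). \tag{15}$$

Let $X_\varepsilon(s,t)$ be the transition matrix of $\dot x=L_\varepsilon x$, so that $x(s)=X_\varepsilon(s,t)x(t)$.

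**Theorem 2 (optimality conditions).**

1. *There are at most countably many intervals $I_j\subset[t_0,t_1]$ and adjoint trajectories $\mathbf w_j$ with the following properties. Each $\mathbf w_j$ is defined on $[t_0,T]$ for all $T\in I_j$ and vanishes to the left of $I_j$. For every $T$, the restrictions of the $\mathbf w_j$ with $j\in J(T):=\{j:T\in I_j\}$ form a basis of $\mathcal W(T)$. The map $J(\cdot)$ is locally constant on an open dense set.*

2. *Every optimal trajectory, for every horizon, satisfies $w=WS^+\zeta$ a.e. Moreover,*
$$\dot S=BMB'-Y'(\Gamma M\Gamma')^+Y\quad\text{a.e.} \tag{16}$$

3. *For all $t_0\le s\le t\le t_1$ the limit*
$$\Phi(t,s)=\lim_{\varepsilon\downarrow0}S(t)^+X_\varepsilon(s,t)'S(s) \tag{17}$$
*exists, and $\zeta(s)=\Phi(t,s)'\zeta(t)$ for every $\mathbf w\in\mathcal W(t)$.*

**Proof.** *Part 1.* The restriction of $\mathbf w\in\mathcal W(t)$ to $[t_0,s]$ is optimal. Otherwise we could replace it by a cheaper trajectory with the same $\zeta(s)$. Restriction thus gives compatible linear maps $\mathcal W(t)\to\mathcal W(s)$ between finite-dimensional spaces.

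Theorem 1.1 of [Crawley-Boevey, 2015] states that such a family, indexed by a totally ordered set with a countable dense subset, is a direct sum of interval families. An interval family is one-dimensional on an interval, has identity maps within that interval, and is zero elsewhere. We apply the theorem to $[t_0,t_1]$ with the order reversed. The generators of each summand are restrictions of one another, so they define a single $\mathbf w_j$. These trajectories have the stated basis and vanishing properties.

A nonzero pair on $[t_0,t]$, $t>t_0$, has a nonzero restriction to $[t_0,s]$ for all $s<t$ close to $t$. Since $|J(t)|\le n$, it follows that

$$J(t)\subset J(s)\quad\text{for all }s<t\text{ sufficiently close to }t. \tag{18}$$

Hence each $I_j$ contains $t_0$ or a rational number, and the family is countable. In any open interval, choose $t$ maximizing $|J(t)|$. By (18), $J$ is constant on a left neighbourhood of $t$. This proves part 1.

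*Part 2.* The Borel sets $\mathcal E_J=\{t:J(t)=J\}$, indexed by finite sets $J$, form a countable partition of $[t_0,t_1]$. Fix one of positive measure. It lies in the interval $I_J=\bigcap_{j\in J}I_j$, although it need not contain an interval. If $J=\varnothing$, we take $I_J=[t_0,t_1]$ and interpret products involving empty matrices as zero.

Let $\Omega_0$, $\Omega(t)$ and $Z(t)$ be the matrices with columns $z_{0,j}$, $w_j(t)$ and $\zeta_j(t)$, $j\in J$. Put

$$G(t)=\Omega_0'Q_0^{-1}\Omega_0+\int_{t_0}^t\Omega'M^{-1}\Omega\,ds.$$

Then $A\Omega=Z$ and $B\Omega=\dot Z$ a.e. On $I_J$, the matrix $Z$ has full column rank, and $G=Z'S^+Z>0$ by (15). On $\mathcal E_J$ we also have $\operatorname{im}Z=\operatorname{im}S$, so

$$S=ZG^{-1}Z'\quad\text{on }\mathcal E_J. \tag{19}$$

Both sides of (19) are differentiable a.e. on $I_J$. Their derivatives agree at every non-isolated point of $\mathcal E_J$ where both exist. With $\widetilde W=\Omega G^{-1}Z'$ we obtain, a.e. on $\mathcal E_J$,

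$$A\widetilde W=S,\qquad \dot S=B\widetilde W+\widetilde W'B'-\widetilde W'M^{-1}\widetilde W. \tag{20}$$

Since $\Pi\widetilde W'=0$, this gives $\Pi\dot S=\Pi B\widetilde W$. Therefore

$$\Gamma(\widetilde W-MB')=Y. \tag{21}$$

To determine $\widetilde W$ we use a variation generated on $\mathcal E_J$. Fix $[a,b]\subset I_J$. Let $e$ be bounded and measurable, vanish outside $\mathcal E_J\cap[a,b]$, and satisfy $\Gamma e=0$. Then $Ae=0$ and $Be=Z\gamma$, where $\gamma=Z^+Be$ is bounded. Put $c(t)=-\int_t^b\gamma\,ds$. We have

$$A(\Omega c+e)=Zc,\qquad B(\Omega c+e)=\frac{d(Zc)}{dt}.$$

Thus $(\Omega_0c(t_0),\ \Omega c+e)$ is an adjoint trajectory on $[t_0,b]$ with terminal value zero. It is orthogonal to each $\mathbf w_j$, $j\in J$, so

$$0=G(t_0)c(t_0)+\int_{t_0}^b(\dot Gc+\Omega'M^{-1}e)\,dt=\int_a^b(\Omega'M^{-1}-GZ^+B)e\,dt.$$

We may take $e=\mathbf 1_{\mathcal E}(I-\Gamma^+\Gamma)e_0$ for any measurable $\mathcal E\subset\mathcal E_J\cap[a,b]$ and any $e_0\in\mathbb R^k$. Hence $\Omega'M^{-1}-GZ^+B$ vanishes on $\ker\Gamma$, a.e. on $\mathcal E_J$. Multiplying on the left by $ZG^{-1}$ shows that $\widetilde W'M^{-1}-B$ also vanishes on $\ker\Gamma$.

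Consequently $\widetilde W=MB'+M\Gamma'\Psi$ for some matrix $\Psi(t)$. By (21), $\Gamma M\Gamma'\Psi=Y$. As $\ker(\Gamma M\Gamma')=\ker\Gamma'$, we conclude that $\widetilde W=W$. Substitution in (20) gives (16), and

$$WS^+Z=\Omega G^{-1}Z'S^+Z=\Omega.$$

So $w_j=WS^+\zeta_j$ a.e. on $I_j$. To the left of $I_j$ both sides vanish. Part 2 follows by linearity.

*Part 3.* Let $\mathbf w\in\mathcal W(t)$, $\xi=S(t)^+\zeta(t)$ and $x_\varepsilon=X_\varepsilon(\cdot,t)\xi$. By (11)–(13),

$$\|\mathbf v[x_\varepsilon]\|_t^2\le\langle S_\varepsilon(t)\xi,\xi\rangle,\qquad(\mathbf w,\mathbf v[x_\varepsilon])_t=\|\mathbf w\|_t^2=\langle S(t)\xi,\xi\rangle.$$

Hence $\|\mathbf v[x_\varepsilon]-\mathbf w\|_t^2\le\langle(S_\varepsilon(t)-S(t))\xi,\xi\rangle\to0$. For any $\tilde{\mathbf w}\in\mathcal W(s)$, formulas (11) and (15) now give

$$\langle\tilde\zeta(s),x_\varepsilon(s)\rangle=(\tilde{\mathbf w},\mathbf v[x_\varepsilon])_s\to(\tilde{\mathbf w},\mathbf w)_s=\langle\tilde\zeta(s),S(s)^+\zeta(s)\rangle.$$

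Since $\tilde\zeta(s)$ ranges over $\operatorname{im}S(s)$, we obtain $S(s)X_\varepsilon(s,t)S(t)^+\zeta(t)\to\zeta(s)$. On $\ker S(t)$ the matrix $S(s)X_\varepsilon(s,t)S(t)^+$ vanishes. This proves part 3. ∎

We now pass to the filter. Let $W_z$ consist of the first $m$ rows of $W$, and $W_u$ of the last $p$ rows. Define

$$K=S^+W_u',\qquad \hat x(t)=\int_{t_0}^t\Phi(t,\tau)K(\tau)y(\tau)\,d\tau. \tag{22}$$

The coefficients $\Phi$ and $K$ depend neither on $y$ nor on $\ell$.

**Corollary 3 (exact filter).** *The integral (22) converges for all $t$ and all $y\in\mathbb L_2$. For every $T\in(t_0,t_1]$ and $\ell\in\mathcal L(T)$, the $\ell$-estimate is*

$$\hat u(y)=\langle\ell,F(T)\hat x(T)\rangle.$$

*The vector $\hat x(t)$ lies in $\operatorname{im}S(t)$ and has the following representations.*

1. *For all $s\le t$,*
$$\hat x(t)=\Phi(t,s)\hat x(s)+\int_s^t\Phi(t,\tau)K(\tau)y(\tau)\,d\tau.$$

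2. *Let $Z(t)$ have columns $\zeta_j(t)$, $j\in J(t)$. Then $\hat x=Z(Z'Z)^{-1}\theta$, where*
$$\theta_j(t)=\int_{\inf I_j}^t\langle u_j,y\rangle ds,\qquad j\in J(t).$$
*These quantities can be produced by $d=\max_t\operatorname{rank}S(t)\le\max_t\operatorname{rank}F(t)$ scalar integrators, reset to zero at instants independent of $y$.*

3. *On any open interval where $J$ is constant, $\hat x$ is locally absolutely continuous and*
$$S\dot{\hat x}=W_z'(C-\dot F)\hat x+W_u'(y-H\hat x)\quad\text{a.e.} \tag{23}$$
*There, a locally absolutely continuous solution of (23) with values in $\operatorname{im}S(t)$ is determined by its value at one point.*

**Proof.** Let $\mathbf w\in\mathcal W(t)$. By Theorem 2, $K(\tau)'\Phi(t,\tau)'\zeta(t)=u(\tau)$ a.e., while $\Phi(t,\tau)'$ vanishes on $\ker S(t)$. Hence the kernel in (22) is square-integrable, $\hat x(t)\in\operatorname{im}S(t)$, and

$$\langle\zeta(t),\hat x(t)\rangle=\int_{t_0}^t\langle u,y\rangle d\tau. \tag{24}$$

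With $t=T$ and $\zeta(T)=F(T)'\ell$, Theorem 1 identifies (24) as the $\ell$-estimate. Since restriction preserves optimality, $\Phi(t,\tau)=\Phi(t,s)\Phi(s,\tau)$ for $\tau\le s\le t$. This proves statement 1.

Applying (24) to the $\mathbf w_j$ gives $Z'\hat x=\theta$, and hence the formula in statement 2. Each point lies in at most $d$ intervals $I_j$. Any finite subfamily can therefore be split into $d$ classes of pairwise disjoint intervals, by assigning the intervals greedily in the order of their left ends. A diagonal argument gives such a splitting of the whole countable family, and one integrator serves each class. The bound on $d$ follows from (13) and the Remark, which give $\operatorname{im}S(t)\subset\operatorname{im}F(t)'$.

Where $J$ is constant, $Z$ and $\theta$ are locally absolutely continuous, and so is $\hat x$. The equation $\frac d{dt}(Z'\hat x)=\dot\theta$ reads

$$Z'\dot{\hat x}=\Omega'\bigl((0,y)-B'\hat x\bigr).$$

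Multiplication by the injective matrix $ZG^{-1}$ turns it into (23). Thus (23) determines $Z'\hat x$ from one value, and $Z'\hat x$ determines $\hat x\in\operatorname{im}Z$. ∎

For $F=I$ we have $S>0$, $W_z=S$ and $W_u=RH$. Then (16) and (23) are the Kalman–Bucy equations written with the information matrix.

### 2.3 Analytic coefficients and impulse observability

Assume now that $F,C,H$ are real-analytic on $[t_0,t_1]$. The weights remain measurable. Fix $T\in(t_0,t_1]$ and write

$$A(T-\tau)=\sum_{i\ge0}A_i\tau^i,\qquad B(T-\tau)=\sum_{i\ge0}B_i\tau^i,$$

with $A_i=B_i=0$ for $i<0$. Define a block lower-triangular pencil $\mathcal T_N(\lambda)$, with blocks indexed by $0\le i,j\le N$, by

$$(\mathcal T_N)_{00}=A_0,\qquad(\mathcal T_N)_{ij}=(\lambda+i)A_{i-j}+B_{i-j-1}\quad(i\ge1). \tag{25}$$

A *null vector* is a polynomial vector $a(\lambda)=(a_0,\dots,a_N)$ with $\mathcal T_N(\lambda)'a(\lambda)=0$ identically in $\lambda$. Let $\mathcal I_N(T)\subset\mathbb R^n$ be the space of values $a_0(0)$ of null vectors. Appending zero blocks shows that these spaces increase with $N$. Put $\mathcal I(T)=\bigcup_N\mathcal I_N(T)$.

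Call $N$ *active* if some null vector of $\mathcal T_N$ has $a_N\ne0$. Call the system *observable* if the equations $\frac{d(Fx)}{dt}=Cx$, $Hx=0$ have no nonzero smooth solution on any open subinterval.

**Theorem 4.** *There is a finite set $\Sigma\subset[t_0,t_1]$, independent of $T$ and of the weights, such that the following hold.*

1. *The family $\{I_j\}$ is finite, and its end points lie in $\Sigma\cup\{t_0,t_1\}$.*

2. *Equation (6) has an $\mathbb L_2$ solution on some interval $[T-\delta,T]$, $\delta>0$, with $(F'z)(T)=h$ if and only if $h\perp\mathcal I(T)$. Consequently*
$$\mathcal L(T)\subset\bigl(F(T)\mathcal I(T)\bigr)^\perp. \tag{26}$$
*Equality holds if $[t_0,T)\cap\Sigma=\varnothing$. In particular, it holds whenever the initial instant is sufficiently close to $T$.*

3. *If the system is observable, equality holds in (26) for every $T$. In this case there is a first inactive index $N$, and $\mathcal I(T)=\mathcal I_N(T)$. If in addition $F,C,H$ are polynomials of degree at most $q$, then $N\le(m+p)(q+1)$.*

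**Proof.** *Part 1.* Let $\mathbb K$ be the field of quotients of analytic functions on $[t_0,t_1]$, and put $\mathcal K_0=\mathbb K^k$. Given $\mathcal K_i$, choose a matrix $P_i$ over $\mathbb K$ with $\ker P_i=A\mathcal K_i$, and set

$$\mathcal K_{i+1}=\mathcal K_i\cap\ker(\dot P_iA+P_iB).$$

Stop when $\mathcal K_{i+1}=\mathcal K_i$, and write $P=P_i$. Choose a basis matrix $[E_1,E_2]$ of the last space such that $AE_2=0$ and $Z_*=AE_1$ has full column rank. Then $\operatorname{im}Z_*=\ker P$ and $\dot PZ_*=-P\dot Z_*$. It follows that $PBE_2=0$ and $P(BE_1-\dot Z_*)=0$. Hence $BE_2=Z_*\Delta$ and $BE_1-\dot Z_*=Z_*\Lambda$ for some matrices $\Delta,\Lambda$ over $\mathbb K$.

Only finitely many matrices occur here, counting basis matrices of the $\mathcal K_i$ and their products with $A$ and $\dot P_iA+P_iB$. Let $\Sigma$ be the finite set where one of them has a pole or loses rank. Off $\Sigma$, all the relations above hold pointwise.

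If a solution of (6) satisfies $w(t)\in\mathcal K_i(t)$ a.e., then $P_i\zeta=0$, and differentiation gives $w(t)\in\mathcal K_{i+1}(t)$ a.e. Thus, on compact intervals disjoint from $\Sigma$, the solutions of (6) are exactly

$$w=E_1c+E_2g,\qquad\zeta=Z_*c,\qquad\dot c=\Lambda c+\Delta g,\qquad g\in\mathbb L_2. \tag{27}$$

Fix a component $O$ of $(t_0,t_1)\setminus\Sigma$. After changing $c$ by a fundamental matrix, we may assume $\Lambda=0$ on $O$. By analyticity, the space $\mathcal R=\{\int_s^t\Delta g\,d\tau:g\in\mathbb L_2\}$ is the same for all $s<t$ in $O$. Let $\mathcal C(t)$ be the space of values $c(t)$ of adjoint trajectories on $[t_0,t]$. Then $\mathcal C(t)=\mathcal C(s)+\mathcal R$ for $s<t$ in $O$. Every $\mathcal C(s)$ therefore contains $\mathcal R$, and $\mathcal C$ is constant. Hence $|J(t)|=\dim\mathcal C$ is constant on $O$.

Fix $s\in O$, and suppose that $j\in J(t)\setminus J(s)$ with $t>s$ close to $s$. As $\mathbf w_j$ vanishes on $[t_0,s]$,

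$$|c_j(t)|^2\le\kappa(t-s)\|\mathbf w_j\|_t^2.$$

Now take the optimal trajectory on $[t_0,s]$ with $c(s)=c_j(t)$, and continue it with $g=0$. Comparison with it gives $\|\mathbf w_j\|_t^2\le\kappa|c_j(t)|^2$. The constant $\kappa$ is independent of $j$ and of $t$ near $s$, so the two inequalities contradict $\mathbf w_j\ne0$ when $t-s$ is small.

Hence $J(t)\subset J(s)$ for such $t$. Together with (18) and the constancy of $|J|$, this shows that $J$ is locally constant, hence constant, on $O$. Part 1 follows.

*Part 2, necessity.* In the variable $\tau=T-t$, equation (6) becomes $\mathcal P\omega=0$, where $\omega(\tau)=w(T-\tau)$. The operator and its formal adjoint are

$$\mathcal P\omega=\frac{d(A\omega)}{d\tau}+B\omega,\qquad\mathcal P^*x=-A'\frac{dx}{d\tau}+B'x.$$

With $\vartheta=-\tau\frac d{d\tau}$ we have

$$\mathcal P^*(\tau^{-i}\varphi)=\tau^{-i-1}A'(\vartheta+i)\varphi+\tau^{-i}B'\varphi. \tag{28}$$

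Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put $\chi_\varepsilon(\tau)=\chi(\tau/\varepsilon)$. For a null vector $a$, define

$$x_\varepsilon=a_0(\vartheta)\chi_\varepsilon+\sum_{i=1}^N\tau^{-i}a_i(\vartheta)\vartheta\chi_\varepsilon.$$

This smooth function equals $a_0(0)$ near $\tau=0$ and vanishes for $\tau\ge\varepsilon$.

Apply (28) and Taylor's formula for $A$ and $B$. For $0\le j\le N$, the coefficient of $\tau^{-j-1}$ in $\mathcal P^*x_\varepsilon$ is the $j$th block of $\mathcal T_N(\vartheta)'a(\vartheta)\vartheta\chi_\varepsilon$, which is zero. The remaining terms are fixed bounded functions multiplied by functions $(\vartheta^r\chi)(\tau/\varepsilon)$. Hence $\|\mathcal P^*x_\varepsilon\|_{\mathbb L_2}=O(\sqrt\varepsilon)$.

If $\omega\in\mathbb L_2$, $\mathcal P\omega=0$ and $(A\omega)(0)=h$, integration by parts gives

$$\langle h,a_0(0)\rangle=\int_0^\varepsilon\langle\omega,\mathcal P^*x_\varepsilon\rangle d\tau\to0.$$

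So $h\perp\mathcal I(T)$.

*Part 2, sufficiency.* Call a smooth function on $(0,\delta)$ *flat* if it and all its derivatives are $O(\tau^r)$ at $0$ for every $r$. We use two published facts.

- Let $\mathbb D$ be the ring of scalar differential operators whose coefficients are germs of real meromorphic functions at $0$. It is a left and right principal ideal domain, so every matrix over it is equivalent to a diagonal one [Jacobson, 1943, Chapter 3].
- If $r\ge0$ is an integer, $\mathcal M$ is a smooth matrix function and $g$ is flat, then $\tau^r\frac{d\psi}{d\tau}=\mathcal M\psi+g$ has a flat solution near $0$ [Kuznetsov, 1972; Malgrange, 1974]. By passing to a companion system, every nonzero element of $\mathbb D$ is surjective on flat germs.

Choose $U,V$, invertible over $\mathbb D$, such that

$$U\mathcal PV=\begin{bmatrix}\operatorname{diag}(\pi_1,\dots,\pi_r)&0\\0&0\end{bmatrix},\qquad\pi_i\ne0. \tag{29}$$

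Elements of $\mathbb D$ act on smooth functions of small $\tau>0$ and preserve flatness.

Let $h\perp\mathcal I(T)$. Lemma B of the Appendix gives $\tilde\omega\in\mathbb L_2$, smooth for $\tau>0$, such that $A\tilde\omega\to h$ as $\tau\downarrow0$ and $\mathcal P\tilde\omega$ is flat. By (29), the last $n-r$ components of the flat function $U\mathcal P\tilde\omega$ vanish. Choose flat $\psi_i$ with $\pi_i\psi_i=(U\mathcal P\tilde\omega)_i$ for $i\le r$, and put $\psi_i=0$ for $i>r$. Then $\omega=\tilde\omega-V\psi$ is square-integrable near $0$, solves $\mathcal P\omega=0$, and satisfies $A\omega\to h$. The equation also gives $A\omega\in\mathbb H_1$.

Inclusion (26) now follows from Theorem 1. If $[t_0,T)\cap\Sigma=\varnothing$, a local solution extends back to $t_0$ by (27) with $g=0$, which gives equality. The same matrices serve when $t_0$ is increased, so equality holds for all sufficiently short horizons.

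*Part 3.* Suppose that $r<n$ in (29), or that some $\pi_i$ has positive order. Then $V^*\mathcal P^*U^*$ annihilates a nonzero smooth germ on $\tau>0$, and so does $\mathcal P^*$. This contradicts observability. After scaling we may therefore assume $U\mathcal PV=[I_n,0]$.

For the solution $\omega$ just constructed, the first $n$ components of $V^{-1}\omega$ vanish. Hence, for small $\varepsilon$, the function $V(\chi_\varepsilon V^{-1}\omega)$ is a solution that equals $\omega$ near $0$ and vanishes for $\tau\ge\varepsilon$. Its extension by zero to $[t_0,T]$ proves equality in (26).

It remains to bound $N$. The ring $\mathbb D$ acts on expressions $\tau^{-\lambda}b$, where $b$ is a formal Laurent series in $\tau$ over $\mathbb R(\lambda)$. By the pole order of such an expression we mean that of $b$. By (28), a rational vector $a$ satisfies $\mathcal T_N'a=0$ exactly when $\mathcal P^*x$ has no pole, where

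$$x=\tau^{-\lambda}\Bigl(a_0+\lambda\sum_{i=1}^Na_i\tau^{-i}\Bigr). \tag{30}$$

Clearing denominators, we see that $N$ is active exactly when such an $x$ exists with $a_N\ne0$.

For an active $N\ge1$, replace $\lambda$ by $\lambda-1$ in (30) and delete the term $\tau^{1-\lambda}a_0(\lambda-1)$. The image under $\mathcal P^*$ still has no pole, so $N-1$ is active. The active indices thus form an initial segment of the nonnegative integers.

Since $U\mathcal PV=[I_n,0]$, the operator $\mathcal P^*$ has a left inverse over $\mathbb D$. This inverse raises pole orders by at most a fixed integer, so the active indices are bounded. If $N$ is the first inactive index, every null vector has $a_i=0$ for $i\ge N$. Therefore $\mathcal I(T)=\mathcal I_N(T)$.

Finally, the active indices $0,\dots,N-1$ give $N$ expressions (30) that are independent over $\mathbb R(\lambda)$. If the coefficients have degree at most $q$, their images under the injective map $\mathcal P^*$ have the form $\tau^{-\lambda}\sum_{i=0}^qb_i\tau^i$ with $b_i\in\mathbb R(\lambda)^k$. Hence $N\le k(q+1)$. ∎

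**Example 1.** Take $[t_0,t_1]=[-1,1]$, unit weights, and

$$\dot x_1=x_3+f_1,\qquad\dot x_2=tx_3+f_2,\qquad y=x_1+tx_3+\eta.$$

Here $F=[I_2,0]$ is constant. Let $\delta_0$ be the Dirac distribution. Since $t\dot\delta_0=-\delta_0$, the distribution $x=(\delta_0,-\mathbf 1_{t>0},\dot\delta_0)$ solves the equations with $f=0$ and $Hx=0$. An unobserved impulse thus makes $x_2$ jump at $0$. Nevertheless, $x_2(0)$ has finite minimax error.

Indeed, (6) reads $\dot z_1=u$, $\dot z_2=0$, $tu=z_1+tz_2$. Its $\mathbb L_2$ solutions are

$$z_1=t(\beta\log|t|+\alpha_\pm),\qquad z_2=\beta,\qquad u=\beta(\log|t|+1)+\alpha_\pm,$$

with independent constants $\alpha_\pm$ on the two sides of $0$. Hence $\mathcal L(0)=\{0\}\times\mathbb R$, and $\mathcal L(T)=\mathbb R^2$ for $T\ne0$. For $T=0$ and $\beta=1$, the cost is $\frac73\alpha_-^2-\frac29\alpha_-+\frac{83}{27}$, which is least at $\alpha_-=\frac1{21}$. For $\ell=(0,1)'$ we obtain

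$$\hat u(y)=\int_{-1}^0\Bigl(\log|t|+\frac{22}{21}\Bigr)y(t)\,dt,\qquad\hat\sigma(0,\ell)=\frac{580}{189}.$$

The whole filter consists of two integrators, one of which is reset at $0$:

| $I_j$ | $(z_1,z_2)$ on $I_j$ | $u_j$ on $I_j$ |
|---|---|---|
| $[-1,1]$ | $(t\log\lvert t\rvert+t/21,\ 1)$ | $\log\lvert t\rvert+22/21$ |
| $[-1,0)$ | $(t,0)$ | $1$ |
| $(0,1]$ | $(t,0)$ | $1$ |

This example also shows why null vectors must satisfy their equation identically in $\lambda$. At $T=0$, denote by $[i,r]$ the $r$th row in block row $i$ of $\mathcal T_2(\lambda)$. The combination $[0,2]-[1,1]-[2,3]$ has a single nonzero entry, $-\lambda$. A test using only $\mathcal T_2(0)$ would therefore wrongly exclude $\ell=(0,1)'$.

**Example 2.** Equality in (26) can fail on long horizons without observability. Take $F=t$, $C=1$, $H=0$ on $[-1,1]$. Equation (6) says that $tz$ is constant. For $T>0$, square-integrability near $0$ forces $z=0$, so $\mathcal L(T)=\{0\}$. Local solutions at $T$ exist for every terminal value, so $\mathcal I(T)=\{0\}$.

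**Example 3.** For $C^\infty$ coefficients the family $\{I_j\}$ can be infinite. Take $\dot x_1=x_2+f$ and $y=(x_1,\ g(t)x_2)+\eta$. Let $g$ be smooth, with zero set a Cantor set $\mathcal Z\subset(t_0,t_1)$ of positive measure. Equation (6) reads $\dot z=u_1$, $z=gu_2$.

At $T\in\mathcal Z$, the bound $|g(t)|\le\mathrm{const}\,|t-T|$ and the condition $u_2\in\mathbb L_2$ force $z(T)=0$. At other instants, bump functions give every terminal value. So $J(T)$ is empty exactly on $\mathcal Z$. The open intervals on which $J$ is constant then miss a set of positive measure, while representations 1 and 2 of Corollary 3 hold at every instant.

## 3 Conclusion

GKD holds for DAEs whose Lipschitz leading matrix changes rank, and the DCP has a feedback solution wherever its value is finite. This gives an exact recursive minimax filter for all directions of finite error. For observable analytic systems, those directions are found by a finite algebraic computation, including at singular instants.

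Two computational questions remain. For measurable coefficients, $S$ and $\Phi$ are obtained off-line as limits, and we give no convergence rate. For analytic systems that are not observable, the spaces $\mathcal I_N(T)$ stabilize, but we give no general stopping rule.

## Appendix

**Lemma A.** *If $F$ is Lipschitz, then $\mathbb H_1$ is dense in $\mathscr D_T$ for the norm $\|x\|_{\mathbb L_2}+\|Fx\|_{\mathbb H_1}$. In particular, $(Fx)(t)\in\operatorname{im}F(t)$ for all $x\in\mathscr D_T$ and $t\in[t_0,T]$.*

**Proof.** By a smooth partition of unity and time reversal, we may assume that $x$ vanishes near $T$. Extend $x$ by zero and $F$ by a constant to the right of $T$. Put $\xi=Fx$ and $x_\delta(t)=\delta^{-1}\int_t^{t+\delta}x\,ds$. Then $x_\delta\in\mathbb H_1$, $x_\delta\to x$ in $\mathbb L_2$, and

$$\frac{d(Fx_\delta)}{dt}=\frac{\xi(t+\delta)-\xi(t)}\delta+\dot F(t)x_\delta(t)-\frac{F(t+\delta)-F(t)}\delta\,x(t+\delta).$$

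The first term tends to $\dot\xi$ in $\mathbb L_2$, and the second to $\dot Fx$. The difference quotients of $F$ are bounded and converge a.e. to $\dot F$, while $x(\cdot+\delta)\to x$ in $\mathbb L_2$. By dominated convergence, the last product also tends to $\dot Fx$. Hence $Fx_\delta\to\xi$ in $\mathbb H_1$, and therefore uniformly. Uniform convergence gives the last assertion. ∎

**Lemma B.** *In the setting of Subsection 2.3, let $h\perp\mathcal I(T)$. There is $\tilde\omega\in\mathbb L_2(0,\delta)$, smooth for $\tau>0$, such that $\mathcal P\tilde\omega$ is flat and $A\tilde\omega\to h$ as $\tau\downarrow0$.*

**Proof.** We first find a formal solution $\sum_{j\ge0}\tau^j\omega_j(\rho)$, where $\rho=\log\tau$ and $\omega_j\in\mathbb R[\rho]^k$. With $\partial=d/d\rho$, its image under $\mathcal P$ is

$$\sum_{i\ge0}\tau^{i-1}\sum_{j=0}^i\bigl[(\partial+i)A_{i-j}+B_{i-j-1}\bigr]\omega_j.$$

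So it suffices to satisfy, for every $N$,

$$\mathcal T_N(\partial)(\omega_0,\dots,\omega_N)=(h,0,\dots,0). \tag{31}$$

Every nonzero polynomial in $\partial$ is surjective on $\mathbb R[\rho]$. By the Smith form of $\mathcal T_N$, system (31) is therefore solvable if $a(\partial)'$ annihilates its right side for every null vector $a$. This condition is $\langle a_0(0),h\rangle=0$, which holds by assumption. Thus the solution set $\mathcal X_N$ of (31) is nonempty.

Every proper $\partial$-invariant subspace of $\mathbb R[\rho]$ is finite-dimensional. Hence $\mathbb R[\rho]$, and each of its finite powers, satisfies the descending chain condition on $\mathbb R[\partial]$-submodules. For fixed $N$, the projections of $\mathcal X_{N'}$, $N'\ge N$, to the first $N+1$ blocks form a decreasing sequence of cosets of submodules. They stabilize at a nonempty set $\mathcal X_N^\infty$, and the projections $\mathcal X_{N+1}^\infty\to\mathcal X_N^\infty$ are onto. Successive lifting gives one sequence $(\omega_j)$ satisfying (31) for all $N$.

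Following Borel's construction, put

$$\tilde\omega(\tau)=\sum_{j\ge0}\chi(\tau/\delta_j)\,\tau^j\omega_j(\log\tau).$$

The $r$th derivative of the $j$th term is bounded by $c_{j,r}\tau^{j-r}(1+|\log\tau|)^{\deg\omega_j}$, with $c_{j,r}$ independent of $\delta_j$, and it vanishes for $\tau\ge\delta_j$. Choose $\delta_j\downarrow0$, $\delta_j<1$, so small that this derivative is at most $2^{-j}\tau^{j-r-1}$ for all $r\le j$.

The sum is locally finite on $\tau>0$. For $N\ge r$, the $r$th derivative of $\tilde\omega-\sum_{j\le N}\tau^j\omega_j(\log\tau)$ is $O(\tau^{N-r})$. Together with (31), this shows that the $r$th derivative of $\mathcal P\tilde\omega$ is $O(\tau^{N-r-1})$ for every $N>r$. So $\mathcal P\tilde\omega$ is flat. Finally, $\tilde\omega=\omega_0(\log\tau)+O(\tau^{1/2})$ and $A_0\omega_0=h$. Hence $\tilde\omega\in\mathbb L_2$ and $A\tilde\omega\to h$. ∎
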